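# Sampling Lower Bounds for Closed-Form Recovery of Piecewise Constant Images with Generic Trigonometric Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of Fourier samples needed to recover a piecewise constant image exactly and in closed form, that is, by finitely many semialgebraic operations and elementary functions. We consider real-valued images whose edges lie on a generic trigonometric curve of even degree $(K,L)$ and whose set of jumps is not of the form $\{b,-b\}$. We show that the annihilation relation of Ongie and Jacob accounts for every polynomial relation between the edge coefficients and the Fourier samples. Consequently, on a centered rectangle containing the filter support, closed-form recovery of the edge polynomial needs more than $(\frac32+\sqrt2)KL\approx2.91KL$ samples, although $(K+1)(L+1)$ samples determine a binary image. If the rectangle has less than twice the filter bandwidth in both directions, a closed-form method exists exactly when the annihilating filter method works. For arbitrary sampling patterns, extrapolation to three times the filter bandwidth needs $3KL+K+L$ real measurements, or $2KL$ if the edges are known, and both counts are attained locally. An unknown contrast cannot be recovered in closed form from any finite number of samples.

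## 1 Introduction

Prony's method and its finite-rate-of-innovation extensions [19] recover a 1-D piecewise constant signal by a finite computation, from essentially as many samples as the signal has parameters. Building on Pan, Blu and Dragotti [16], Ongie and Jacob [15] extended this approach to images whose edges are the zeros of a trigonometric polynomial of degree $(K,L)$. They find the polynomial as a null vector of a matrix of Fourier samples. Roughly $9KL$ samples suffice under a non-intersection hypothesis, and counting the rows of the matrix shows that roughly $2.91KL$ are necessary.

This necessary condition concerns one linear system, and the data appear to allow much better. A binary image of this kind is determined by only $(K+1)(L+1)$ samples. That fact goes back to Markov and Krein (see [17]) and underlies the linear programming method of Mao [13]. A similar gap appears for algebraic shapes of degree $d$ [7, 12]: the linear system of Lasserre and Putinar uses moments of order $3d$, while order $d$ determines a sublevel set. Later work [14] gives sufficient conditions for recovery from random samples. We know of no earlier result showing that a whole class of algorithms must use more samples than it takes to determine such a shape.

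In this paper we show that the gap cannot be closed by any exact closed-form method. This class includes subspace and matrix pencil methods, nuclear norm minimization, structured low-rank approximation solved to global optimality, and every finite semidefinite relaxation. For the generic real images specified in §2.2, the count $2.91KL$ of [15] is a lower bound for all of them on low-pass rectangles containing the filter support. We also find the exact number of measurements needed for Fourier extrapolation, and show that the amplitude step of Prony's method has no closed-form analogue.

The reason is that Fourier samples are periods of a complex curve. An algebraic identity between them survives analytic continuation, which moves the real regions to a Zariski dense set of complex cycles. A closed-form method must therefore work for every solution of the annihilation equations, and these have $2KL$ degrees of freedom in addition to those of the curve.

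The use of monodromy to prove that areas are not algebraic goes back to Newton's lemma on ovals, as developed by Arnold and Vassiliev [2, 18]. Our density argument is a version of the classical one for Lefschetz pencils [6, §5], and we compute intersections by the real method of A'Campo and Gusein-Zade [1, §4]. Elementary functions are handled by the method of Ax [3]. For polygons and polytopes, whose moments are polynomial in the vertices, algebraic relations among moments are studied in [5, 10].

### 1.1 Notation

Throughout, $K,L\ge2$ are even, $j=\sqrt{-1}$, and
$$\Lambda=\{k\in\mathbb Z^2:|k_1|\le K/2,\ |k_2|\le L/2\},\qquad D=|\Lambda|-1=KL+K+L.$$
As in [15], $2\Lambda$ and $3\Lambda$ are Minkowski sums, and $\Gamma{:}\Lambda=\{\ell:\ell-\Lambda\subseteq\Gamma\}$. Images live on $[0,1]^2$ with opposite sides identified. Setting $z=e^{j2\pi x}$ and $w=e^{j2\pi y}$ identifies trigonometric polynomials with the ring $R=\mathbb C[z^{\pm1},w^{\pm1}]$ of functions on $T=(\mathbb C^*)^2$. For $c\in\mathbb C^\Lambda$ put $\mu_c=\sum_k c[k]z^{k_1}w^{k_2}$. We call $c$ *real* if $c[-k]=\overline{c[k]}$ for all $k$.

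## 2 Overview

This section fixes the models for images and algorithms and states the result behind all of our bounds. Proofs for §§2–4 are in Appendix B.

### 2.1 Review of the annihilation relation

If $f$ is piecewise constant with edges in $\{\mu_c=0\}$, then $g=\widehat f$ satisfies [15]
$$\sum_{k\in\Lambda}c[k]\,(\ell-k)\,g[\ell-k]=(0,0)\tag{1}$$
for all $\ell\in\mathbb Z^2$. Let $S_c$ be the space of all arrays $g:\mathbb Z^2\to\mathbb C$ satisfying (1), with no growth condition.

Given samples on $\Gamma$, the equations with $\ell\in\Gamma{:}\Lambda$ read $\mathcal T(g)c=0$, where the *annihilation matrix* $\mathcal T(g)$ has $2|\Gamma{:}\Lambda|$ rows. The annihilating filter method succeeds when its null space is a line.

### 2.2 Image model

Call $c\in\mathbb C^\Lambda$ *regular* if:

- its four corner coefficients are nonzero;
- the coefficients along each side of $\Lambda$ form a polynomial with simple roots;
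- $\mu_c$ has no critical point on the complex curve $X_c=\{\mu_c=0\}\subset T$.

Regular vectors form a nonempty Zariski open set $\mathcal B$, so almost every real vector is regular.

Let $W$ be an arbitrarily small open ball of real regular vectors with $c[0]\neq0$ and nonempty real zero set. This zero set consists of disjoint smooth closed curves $O_1,\dots,O_r$. They and the complementary regions $U_i(c)$ vary continuously with $c$. Fix real amplitudes $a_i$ and put
$$f_c=\sum_i a_i\,1_{U_i(c)},\qquad c\in W.$$
The *jump* $b_i$ is the amplitude on the side of $O_i$ where $\mu_c>0$, minus the amplitude on the other side. The family is *admissible* if the set $\{b_1,\dots,b_r\}$ is not of the form $\{b,-b\}$. In particular, the jumps are not all zero.

**From now on we fix an admissible family.** Algorithms may depend on $W$ and on the amplitudes.

The binary images $f_c=1_{\{\mu_c>0\}}$ are admissible. They include single simply connected regions, as in [15, Theorem 1]. They are also determined by their samples on $\Lambda$. Indeed, if $0\le g\le1$ has the same samples, then the nonnegative function $(f_c-g)\mu_c$ has integral zero.

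### 2.3 Closed-form algorithms

A *measurement* is a number $\int f\psi$, where $\psi$ is a real trigonometric polynomial. The samples on a symmetric set $\Gamma$ amount to $|\Gamma|$ measurements.

A *closed-form algorithm* is a finite composition of possibly partial semialgebraic maps and of maps that apply $\exp$, $\log$, $\sin$ or $\arctan$ to one coordinate. Complex numbers are treated as pairs of reals, and arbitrary real constants are allowed. By the Tarski–Seidenberg theorem [4], a single step can find roots or compute a singular value decomposition. It can also solve any finite-dimensional semialgebraic optimization problem exactly, with ties broken semialgebraically.

An algorithm $\mathcal A$ *recovers* a quantity $v(c)$ from data $y(c)$ if $\mathcal A(y(c))=v(c)$ on a subset of $W$ of positive Lebesgue measure. Thus, below our lower bounds, an algorithm fails for almost every image. A countable union of null sets is null, so the bounds also cover procedures that stop after a finite, data-dependent number of such steps.

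### 2.4 Completeness of the annihilation relation

**Theorem 1.** *Let $P$ be a polynomial in $c$ and in finitely many entries of an array $g$. If $P(c,\widehat f_c)=0$ throughout an admissible family, then $P(c,g)=0$ for every $c\in\mathcal B$ and every $g\in S_c$.*

The samples $\widehat f_c[k]$ are analytic functions on $W$. Let $\mathbb F$ be the field that they generate over $\mathbb C(c)$, and put $\rho(\Gamma)=\max_{c\in\mathcal B}\dim (S_c|_\Gamma)$.

**Proposition 1.** *(a) The samples on any finite set $\Gamma$ include $\rho(\Gamma)$ that are algebraically independent over $\mathbb C(c)$.*

*(b) There is a vector $t$ of $2KL$ samples in $2\Lambda$, algebraically independent over $\mathbb C(c)$, such that every sample is a $\mathbb C(c)$-linear combination of the entries of $t$.*

The next result turns these statements into bounds on algorithms.

**Proposition 2.** *Let $y_1,\dots,y_m,v\in\mathbb F$ be real-valued analytic functions on $W$. A closed-form algorithm recovers $v$ from $y$ if and only if $v$ is algebraic over $\mathbb C(y)$. In that case a semialgebraic map recovers $v$ on an open subset of $W$. The same holds on $W\times\mathbb R$ for the field $\mathbb F(a)$, where $a$ is an additional free variable.*

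## 3 Lower bounds for recovery of the edge set

For $c\in W$ the polynomial $\mu_c$ is irreducible, so it is the minimal polynomial of the edge set. The first stage of [15] computes it up to scale, that is, it computes $c/c[0]$.

**Theorem 2.** *Consider an admissible family sampled on $\Gamma=[-M,M]\times[-N,N]\cap\mathbb Z^2$, where $\Gamma\supseteq\Lambda$.*

*(a) Suppose $M<K$ and $N<L$. Then a closed-form algorithm recovers $c/c[0]$ if and only if $\mathcal T(\widehat f_c)$ has a one-dimensional null space for almost every $c\in W$. In particular, recovery requires*
$$2(2M-K+1)(2N-L+1)\ge(K+1)(L+1)-1.\tag{2}$$

*(b) For every such $\Gamma$, with no upper restriction on $M$ and $N$, closed-form recovery of $c/c[0]$ requires*
$$|\Gamma|>\left(\tfrac32+\sqrt2\right)KL.$$

Inequality (2) is exactly the necessary condition that [15] derives for its own linear system. Part (a) says that, on each of these windows, no closed-form method improves on that system.

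For example, take degree $(6,6)$, for which [15] reports recovery from $11\times11$ samples. A binary image of this degree is determined by $7\times7$ samples. Yet every closed-form algorithm given $9\times9$ samples fails on almost every such image.

## 4 Lower bounds for recovery of the image

### 4.1 Fourier extrapolation

The second stage of [15], like the matrix completion method of [14], computes unmeasured Fourier coefficients. For this task we obtain the exact count over all sampling patterns.

**Theorem 3.** *Consider an admissible family and a finite set $\Delta\supseteq3\Lambda$. The least number of measurements from which a closed-form algorithm recovers $\widehat f_c|_\Delta$ is*
$$3KL+K+L.$$
*If the algorithm is also given $c$, the least number is $2KL$. Both counts are attained on an open subset of $W$.*

The second count applies even though, with the amplitudes fixed, $c$ alone determines the image.

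### 4.2 Amplitudes

Under a non-intersection hypothesis, [15, Theorem 4] shows that the edge polynomial and the samples on $\Lambda$ determine the amplitudes. Even for a single region, they cannot be computed in closed form.

**Theorem 4.** *Consider an admissible family multiplied by an unknown contrast $a\in\mathbb R$. Any closed-form algorithm that is given $c$ and finitely many Fourier samples of $af_c$ returns $a$ only on a null subset of $W\times\mathbb R$.*

### 4.3 Regularized algorithms

Tuning the parameters of a fixed semialgebraic method, or sending them to a limit, cannot make its error uniformly small.

**Proposition 3.** *Let $y$ and $v$ be as in Proposition 2, and suppose that no closed-form algorithm recovers $v$ from $y$. Let $\mathcal A_\lambda(y)$ be defined on all the data and jointly semialgebraic in $y$ and a finite-dimensional parameter $\lambda$. Then*
$$\inf_\lambda\ \sup_{c\in W}|\mathcal A_\lambda(y(c))-v(c)|>0.$$

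## 5 Discussion

In one dimension, exact closed-form recovery costs essentially no extra samples. For generic binary images in two dimensions it costs asymptotically a factor of at least $2.91$ for the edges, on the windows of Theorem 2, and a factor of $3$ for extrapolation.

These bounds do not restrict methods that converge only in the limit, such as Newton's method with increasingly accurate quadrature. Proposition 3 gives no rate for such methods.

Some hypothesis on the jumps is needed. If $\sum b_iO_i$ bounds on the compactified complex curve, then the samples at nonzero frequencies are sums of residues at infinity, and hence are algebraic in $c$. This is the mechanism behind the exact reconstruction of quadrature domains [9].

We have not treated odd degrees, complex amplitudes, families of singular curves, or higher dimensions. For edge recovery alone on an arbitrary symmetric set $\Gamma$, our proof gives $|\Gamma|\ge D+\rho(\Gamma)$. We have not shown that this always forces the constant $2.91$.

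## Appendix A. Periods of Trigonometric Curves

For regular $c$, the closure $\overline X_c\subset\mathbb P^1\times\mathbb P^1$ is a smooth connected curve. It meets the four lines at infinity transversally and avoids their intersections. By Ehresmann's theorem, the spaces $H_c=H_2(T,X_c;\mathbb C)$ form a local system over the connected set $\mathcal B$. For $\zeta\in H_c$ put
$$\Pi_c(\zeta)[k]=\frac1{(2\pi j)^2}\int_\zeta z^{-k_1}w^{-k_2}\,\frac{dz}z\wedge\frac{dw}w .$$
These periods are holomorphic in $c$ when $\zeta$ is transported continuously.

Let $\langle\zeta,\zeta'\rangle$ be the intersection number of $\partial\zeta$ and $\partial\zeta'$ on $X_c$. This alternating form is invariant under monodromy. Finally, put $\theta_1=z\partial_z$, $\theta_2=w\partial_w$, and
$$E_c=\{\theta_1(\mu_cp)+\theta_2(\mu_cq):p,q\in R\}.$$
Identify an array $g$ with the functional $z^{-k_1}w^{-k_2}\mapsto g[k]$ on $R$. Then (1) says that $g$ vanishes on $E_c$, so $S_c=(R/E_c)^*$.

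### A.1 Solutions of the annihilation equations

**Lemma 1.** *For regular $c$, the map $\Pi_c:H_c\to S_c$ is an isomorphism.*

*Proof.* By Grothendieck's theorem [8], algebraic differential forms compute the cohomology of a smooth affine variety. Apply this to $T$ and to $X_c$. By the five lemma, the forms on $T$ that pull back to zero on $X_c$ compute $H^*(T,X_c)$, through integration.

All 2-forms pull back to zero. The 1-forms that do so are $\mu_c\alpha+h\,d\mu_c$, with $\alpha$ a 1-form and $h\in R$. Since $d(h\,d\mu_c)=-d(\mu_c\,dh)$, we obtain $H^2(T,X_c)=R/E_c$. Now take duals. ∎

**Lemma 2.** *Let $c$ be regular.*

*(a) The monomials with exponents in $2\Lambda$ span $R/E_c$.*

*(b) Let $\Gamma$ be as in Theorem 2(a). Every array on $\Gamma$ that satisfies (1) for $\ell\in\Gamma{:}\Lambda$ extends to an element of $S_c$.*

*Proof.* Write $\mu=\mu_c$, and let $\varphi(w)$ be its coefficient of $z^{K/2}$. Both $\varphi$ and $\theta_2\varphi$ have extreme exponents $\pm L/2$, and they have no common root. If the terms of $(p,q)$ of highest degree in $z$ are $z^{m-K/2}(p_0,q_0)$, then the coefficient of $z^m$ in $\theta_1(\mu p)+\theta_2(\mu q)$ is
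$$m\varphi p_0+\theta_2(\varphi q_0)=\varphi\,(mp_0+\theta_2q_0)+(\theta_2\varphi)\,q_0.\tag{3}$$

(a) Let $\psi$ be supported in $[-m,m]\times[-n,n]$, with $m>K$ and $n\ge L$. By the Bézout identity with degree bounds, (3) takes every value supported in $[-n,n]$ as $p_0,q_0$ range over Laurent polynomials supported in $[-n+L/2,n-L/2]$. So we can remove the column $k_1=m$ of $\psi$ modulo $E_c$, changing only entries of the rectangle with $k_1>0$. The other three sides are treated in the same way. Repeating this shrinks the rectangle to $2\Lambda$.

(b) By duality, it suffices to represent each $\psi\in E_c$ supported in $\Gamma$ using $p,q$ supported in $\Gamma{:}\Lambda$. Start with any representation and put $V=(\mu p,\mu q)$. Without changing $\psi$, we may subtract from $V$ any field
$$\operatorname{rot}h=\big(\theta_2(\mu^2h),\,-\theta_1(\mu^2h)\big),\qquad h\in R,$$
and such a field is divisible by $\mu$.

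Suppose the highest exponent of $z$ in $V$ is $m>M$. Then (3) vanishes, so $\varphi$ divides $q_0$. Writing $q_0=-m\varphi h_0$ gives $\varphi p_0=\theta_2(\varphi^2h_0)$. Subtracting $\operatorname{rot}(z^{m-K}h_0)$ therefore lowers $m$. It does not enlarge the range of exponents of $w$, because $\mu^2h_0$ and $\varphi q_0$ have the same range.

Apply this reduction first in $z$ and then in $w$. For each pair of signs $\sigma,\sigma'$ we obtain $h^{\sigma\sigma'}\in R$ such that
$$V-\operatorname{rot}h^{\sigma\sigma'}\ \text{ is supported in }\ \{\sigma k_1\le M,\ \sigma'k_2\le N\}.$$

If $h$ has highest $z$-exponent $e>M-K$, then $\theta_1(\mu^2h)$ has highest $z$-exponent $e+K>M$. Hence the coefficients of $h^{++}$ and $h^{+-}$ agree on $k_1>M-K$. The same reasoning applies to the other three sides.

Since $M<K$ and $N<L$, the four quadrants
$$\{\sigma k_1>M-K,\ \sigma'k_2>N-L\}$$
cover $\mathbb Z^2$. A point lying in two opposite quadrants lies in all four. So the coefficients of the $h^{\sigma\sigma'}$ on their respective quadrants agree on overlaps, and they define a single $h\in R$.

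This $h$ agrees with $h^{++}$ on the whole half-plane $k_1>M-K$. Thus $V-\operatorname{rot}h$ is supported in $k_1\le M$, and likewise for the other sides. It is therefore supported in $\Gamma$, and its quotient by $\mu$ is supported in $\Gamma{:}\Lambda$. ∎

### A.2 Monodromy

For $\tau\in H_c$ and $s\in\mathbb C$, define the transvection $A_\tau^s(\zeta)=\zeta+s\langle\zeta,\tau\rangle\tau$.

**Lemma 3.** *We have $\dim H_c=2KL$. If $\langle\zeta,\cdot\rangle\neq0$, then the monodromy orbit of $\zeta$ is Zariski dense in $H_c$. The Zariski closure of the monodromy group contains every $A_\tau^s$.*

*Proof.* Since $\mathcal B$ is connected, it suffices to treat one base point. Let
$$\nu=\cos(\pi Kx)\cos(\pi Ly).$$
On $T$ this function has $2KL$ critical points, all real and nondegenerate. They are the $KL$ centers of the cells of a checkerboard, with values $\pm1$, and its $KL$ corners, with value $0$. We use the base point $\nu-\epsilon$, with $\epsilon>0$ small.

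The closures of all level curves of $\nu$ are smooth and transversal at the same points at infinity. So Picard–Lefschetz theory applies as it does to a proper Morse function [11, §§5–6; 18, Ch. I]. It gives two facts.

- The thimbles $\tau_1,\dots,\tau_{2KL}$ over non-crossing paths from $\epsilon$ to the critical values form a basis of $H_c$.
- The monodromy around the $i$th critical point alone is $A_{\tau_i}^{\pm1}$.

Each of these monodromies occurs in $\mathcal B$, because a small perturbation of $\nu$ within $\mathbb C^\Lambda$ separates the critical values.

Take straight paths to $1$ and to $0$. For $-1$, follow a half-circle from $\epsilon$ to $-\epsilon$ and then the real axis. The boundary of the thimble of a maximum is the real oval $\{\nu=\epsilon\}$ in its cell. At a corner, choose real coordinates with $\nu=p^2-q^2$. The vanishing cycle there is $(p,q)=\sqrt\epsilon\,(\cos\phi,\,j\sin\phi)$. It meets the real curve transversally at two points, one in each of the two adjacent positive cells. So its intersection number with each of these ovals is $\pm1$. Transport to the level $-\epsilon$ gives the same conclusion for the adjacent negative cells.

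Join $i$ and $i'$ whenever $\langle\tau_i,\tau_{i'}\rangle\ne0$. The resulting graph contains the cell–corner incidence graph, and so it is connected.

Let $Z$ be the Zariski closure of the orbit of $\zeta$. It is invariant under $A^s_{\tau_i}$ for all integers $s$, hence for all complex $s$. Choose $\zeta'\in Z$ for which $I=\{i:\langle\zeta',\tau_i\rangle\neq0\}$ is as large as possible. This set is nonempty. If some $i\in I$ had a neighbor outside $I$, then applying $A^s_{\tau_i}$ with small $s\ne0$ would enlarge $I$. So $I$ contains every index.

The map
$$(s_1,\dots,s_{2KL})\mapsto A_{\tau_1}^{s_1}\cdots A_{\tau_{2KL}}^{s_{2KL}}\zeta'$$
takes values in $Z$. Its partial derivatives at $0$ are the vectors $\langle\zeta',\tau_i\rangle\tau_i$, which form a basis. Hence $Z$ has interior points, and $Z=H_c$.

Finally, consider the set of $\tau$ for which all $A^s_\tau$ lie in the Zariski closure of the monodromy group. It is Zariski closed, is invariant under monodromy, and contains $\tau_1$. By what we have just proved, it is all of $H_c$. ∎

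### A.3 The class of a real image

The class $\xi_c=\sum_ia_i[U_i(c)]\in H_c$ satisfies $\Pi_c(\xi_c)=\widehat f_c$. Its boundary is $\sum b_iO_i$, where the $O_i$ are oriented as the boundary of $\{\mu_c>0\}$.

**Lemma 4.** *For an admissible family, $\langle\xi_c,\cdot\rangle\ne0$.*

*Proof.* Every class in $H_1(\overline X_c)$ is represented by a cycle in $X_c$. By adding small loops around points with $z=0$ or $w=0$, we can make this cycle bound in $T$. Thus $\partial$ maps $H_c$ onto $H_1(\overline X_c)$, where the intersection form is nondegenerate. It remains to show that $\sum b_iO_i$ does not bound in $\overline X_c$.

The curves $O_i$ form the fixed set of the antiholomorphic involution $(z,w)\mapsto(1/\bar z,1/\bar w)$. Their complement is a double cover of the interior of the connected quotient surface. So either the complement is connected, or it has two components, each bordering every $O_i$ once. In both cases, if $\sum b_iO_i$ bounds, then all the $|b_i|$ are equal. By admissibility, the $b_i$ then all equal a single number $b\ne0$.

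Put $p=z^{K/2}w^{L/2}\mu_c$. By adjunction, the form $z^{K/2-1}w^{L/2-1}dz/\partial_wp$ is holomorphic on $\overline X_c$. On the real curve it is a nonzero constant times $dx/\partial_y\mu_c=ds/|\nabla\mu_c|$. Its integral over $b\sum O_i$ is therefore nonzero, so this cycle does not bound. ∎

## Appendix B. Proofs of Theorems

### B.1 Proof of Theorem 1

The function $P(c,\Pi_c(\xi_c))$ is holomorphic near any point of $W$. It vanishes on $W$, which is open in a real form of $\mathbb C^\Lambda$, so it vanishes identically. Continue this identity along all paths in $\mathcal B$ that end at a given $c$. We find that the polynomial $\zeta\mapsto P(c,\Pi_c(\zeta))$ vanishes on the monodromy orbit of the transported class. This orbit is Zariski dense by Lemmas 3 and 4, and $\Pi_c(H_c)=S_c$ by Lemma 1. ∎

### B.2 Proof of Proposition 1

(a) Choose $\Gamma_1\subseteq\Gamma$ of size $\rho(\Gamma)$ and a regular $c$ for which $S_c\to\mathbb C^{\Gamma_1}$ is onto. By continuity of the periods, the map is also onto for nearby $c$. By Theorem 1, any polynomial relation between $c$ and $\widehat f_c|_{\Gamma_1}$ vanishes on an open subset of $\mathbb C^\Lambda\times\mathbb C^{\Gamma_1}$. It is therefore zero.

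(b) Take $c$ with coordinates algebraically independent over $\mathbb Q$. Such a vector is regular. By Lemmas 1–3, some $2KL$ monomials with exponents in $2\Lambda$ form a basis of $R/E_c$. The space $E_c$ is defined over $\mathbb Q(c)$. So the identities that reduce other monomials to this basis have coefficients in $\mathbb Q(c)$, and they remain valid when $c$ is treated as a variable. Let $t$ consist of the corresponding samples. They are algebraically independent by (a). ∎

### B.3 Proof of Proposition 2

If $v$ is algebraic over $\mathbb C(y)$, then it is algebraic over $\mathbb R(y)$. Near a generic point of $W$, it is the only root of its minimal polynomial in a fixed small interval. Selecting that root is a semialgebraic map. We prove the converse in four steps.

**Step 1: a tower of fields.** Let $\phi$ be a semialgebraic function with analytic inputs $y(c)$. Its graph is defined by sign conditions on finitely many polynomials $P_i(y,u)$. Discard those for which $P_i(y(c),u)$ vanishes identically in $(c,u)$, and let $P$ be the product of the rest. Wherever $\phi(y(c))$ is defined,
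$$P\big(y(c),\phi(y(c))\big)=0.\tag{4}$$
Otherwise all nearby values of $u$ would satisfy the same sign conditions, and $\phi$ would not be single-valued.

Outside a null set, the roots in (4) are locally analytic in $c$. Follow the algorithm step by step, each time keeping a set of positive measure on which it succeeds. On a smaller ball, all intermediate values then agree on such a set with analytic functions. The last of these functions is $v$, by the identity theorem.

Hence $v$ lies in a field $\mathbb E$ built from $\mathbb C(y)$ in finitely many steps. Each step adjoins either an algebraic element, or one member of a pair $(\alpha_i,\beta_i)$ with $\beta_i=e^{\alpha_i}$ whose other member is already present.

**Step 2: differentiation.** By Proposition 1, $\mathbb F=\mathbb C(c,t)$ is a field of rational functions in independent variables. Write $\partial_k=\partial/\partial c[k]$. The Nullstellensatz gives
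$$1=B_0\mu_c+B_1\partial_x\mu_c+B_2\partial_y\mu_c,$$
where the $B_i$ are Laurent polynomials over $\mathbb C(c)$. Since $f_c$ is locally a step function of $\mu_c$,
$$\partial_kf_c=z^{k_1}w^{k_2}(B_1\partial_xf_c+B_2\partial_yf_c).$$
Thus $\partial_kt=G_k(c)\,t$ for rational matrices $G_k$. In particular, $\mathbb F$ and the compositum $\mathbb M=\mathbb E\mathbb F$ are stable under the $\partial_k$.

By analytic continuation and Lemmas 3 and 4, the periods of every transported class satisfy the same linear system. So, near a generic point, $(c,t)$-space has coordinates $(c,\zeta)$ with $\zeta$ in a fixed space $H_{c^0}$, and $\partial_k$ is differentiation at fixed $\zeta$.

**Step 3: independence of the exponential relations.** In the space of Kähler differentials of $\mathbb M$ over $\mathbb C$, put $\omega_i=d\beta_i/\beta_i-d\alpha_i$. These forms are closed and vanish on each $\partial_k$, so their Lie derivatives along the $\partial_k$ vanish. Keep only a $\mathbb C$-basis of their span. We claim that this basis is $\mathbb M$-linearly independent modulo $\mathbb M\,d\mathbb F$.

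Suppose not. Following Ax [3], take a shortest relation and normalize one coefficient to $1$. Applying the Lie derivatives shows that all its coefficients are constant. We obtain a nonzero closed form $\omega\in\mathbb M\,d\mathbb F$ with $\omega(\partial_k)=0$ for all $k$.

Extend $(c,t)$ to a transcendence basis of $\mathbb M$. Since $\omega$ is closed, its coefficients have zero derivatives in the added variables, so they are algebraic over $\mathbb F$. Thus $\omega$ is an algebraic 1-form on $(c,t)$-space with finitely many branches. Each branch is closed and vanishes on the $\partial_k$. In the coordinates of Step 2 it is therefore a form in $\zeta$ alone.

For generic $c$, let $Y_c\subset H_c\times H_c^*$ be the Zariski closure of the graph of all these branches. Its generic fiber over $H_c$ is finite. It is locally constant in $c$, and loops in $\mathcal B$ can be moved off any proper algebraic subset. So $Y_c$ is invariant under monodromy, and hence, by Lemma 3, under all $A^s_\tau$.

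Let $(\zeta,\lambda)\in Y_c$ with $\zeta$ generic. If $\langle\zeta,\tau\rangle=0$, then $A^s_\tau$ fixes $\zeta$ and sends $\lambda$ to $\lambda-s\lambda(\tau)\langle\cdot,\tau\rangle$. The fiber is finite, so $\lambda(\tau)=0$ whenever also $\langle\cdot,\tau\rangle\ne0$. These $\tau$ include $\zeta$, so they are dense in the hyperplane $\langle\zeta,\tau\rangle=0$. Therefore $\lambda=\kappa\langle\zeta,\cdot\rangle$ for a scalar $\kappa$.

The orbit of $\zeta$ is dense, so $Y_c$ contains the entire graph of the form $\kappa\langle\zeta,d\zeta\rangle$, with this constant $\kappa$. That form is then a branch of $\omega$. It is closed only if $\kappa=0$. Hence $\omega=0$, a contradiction, and the claim follows.

**Step 4: conclusion.** If $v$ is transcendental over $\mathbb C(y)$, there is a derivation $\delta$ of $\mathbb F$ that vanishes on $\mathbb C(y)$ and has $\delta v=1$. By Step 3, it extends to $\mathbb M$ with $\omega_i(\delta)=0$, that is, with $\delta\beta_i=\beta_i\,\delta\alpha_i$ for all $i$. Going up the tower of Step 1 shows that $\delta$ vanishes on $\mathbb E$. This contradicts $\delta v=1$.

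For $\mathbb F(a)$, treat $a$ as one more coordinate of $c$, on which the periods do not depend. The proof is otherwise unchanged. ∎

### B.4 Proof of Theorem 2

(a) Computing a normalized null vector is semialgebraic, which gives one direction.

Conversely, suppose $c/c[0]$ is recovered. By Proposition 2, for each $k\in\Lambda$ there is a polynomial identity
$$P_k\big(\widehat f_c|_\Gamma,\ c[k]/c[0]\big)=0\quad\text{on }W,$$
whose leading coefficient in the last variable does not vanish identically on $W$. For almost every $c^0\in W$, none of these leading coefficients vanishes at $y=\widehat f_{c^0}|_\Gamma$.

Let $c'$ be any complex null vector of $\mathcal T(y)$ close to $c^0$. Then $c'$ is regular and $c'[0]\neq0$. By Lemma 2(b), $y$ extends to an element of $S_{c'}$. After clearing denominators, Theorem 1 gives $P_k(y,c'[k]/c'[0])=0$ for all $k$. So $c'/c'[0]$ takes only finitely many values, and the null space is a line. The matrix then has rank $D$, and counting its rows gives (2).

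(b) First suppose $M<K$ and $N<L$. Put $\alpha=2M-K+1$ and $\beta=2N-L+1$. By (2), $\alpha\beta>KL/2$. The Cauchy–Schwarz inequality gives
$$|\Gamma|=(K+\alpha)(L+\beta)\ge\big(\sqrt{KL}+\sqrt{\alpha\beta}\big)^2>\left(\tfrac32+\sqrt2\right)KL.$$

Otherwise we may assume, by symmetry, that $M\ge K$. Then $\Gamma$ contains the rectangle with half-widths $K-1$ and $L/2$, which carries $2(K-1)$ scalar equations. By Lemma 2(b),
$$\rho(\Gamma)\ge(2K-1)(L+1)-2(K-1)=2KL-L+1.$$
The field generated by $c/c[0]$ and the samples on $\Gamma$ has transcendence degree at least $D+\rho(\Gamma)$, by Proposition 1(a). It is algebraic over the field of the samples, by Proposition 2. Hence
$$|\Gamma|\ge D+\rho(\Gamma)\ge3KL+K+1.\qquad∎$$

### B.5 Proof of Theorem 3

By [15, Theorem 1], the annihilation matrix on $3\Lambda$ has rank $D$ for the indicator of a simply connected region whose boundary is the full zero set of its minimal polynomial $\mu_c$. A small real regular perturbation of $-1-\cos2\pi x-\cos2\pi y$ gives such a region. So some $D\times D$ minor does not vanish on all the spaces $S_c$. By Theorem 1, it does not vanish identically on our family. Cramer's rule then expresses $c/c[0]$ rationally in the samples on $3\Lambda$.

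The field $\mathbb C(\widehat f_c|_{3\Lambda})$ therefore contains $c/c[0]$ and $t$, and it has transcendence degree at least $D+2KL$. On the other hand, $\mathbb F$ has transcendence degree $D+1+2KL$. The samples do not change when $c$ is multiplied by a positive number, so $c[0]$ is transcendental over all of them. Thus the samples on any set containing $3\Lambda$ have transcendence degree exactly
$$D+2KL=3KL+K+L.$$

By Proposition 2, at least this many measurements are needed. A transcendence basis chosen among the real and imaginary parts of the samples on $3\Lambda$ attains the bound on an open set. If $c$ is given, the same argument applies over $\mathbb C(c)$, where the transcendence degree is $2KL$ by Proposition 1(b). ∎

### B.6 Proof of Theorem 4

By Proposition 1(b), every Fourier sample of $af_c$ lies in $\mathbb C(c,at)$. The variables $c,t,a$ are algebraically independent, and hence so are $c,at,a$. Thus $a$ is transcendental over the data. Proposition 2 for $\mathbb F(a)$ completes the proof. ∎

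### B.7 Proof of Proposition 3

The polynomial in (4) for $\mathcal A_\lambda$ has degree at most some $d$ independent of $\lambda$. Let $\mathcal V$ be the finite-dimensional space of functions $F(c,u)=P(y(c),u)$ with $\deg P\le d$. For each $\lambda$ there is a nonzero $F_\lambda\in\mathcal V$ that vanishes at $u=\mathcal A_\lambda(y(c))$ for all $c$.

Fix a closed ball $W'\subset W$. By Proposition 2, $v$ is transcendental over $\mathbb C(y)$. So $\|F\|=\max_{W'}|F(c,v(c))|$ is a norm on $\mathcal V$. Since $\mathcal V$ is finite-dimensional, there is a constant $C>0$ with $|\partial_uF|\le C\|F\|$ whenever $c\in W'$ and $|u-v(c)|\le1$. At a point where $\|F_\lambda\|$ is attained, the mean value theorem gives
$$|\mathcal A_\lambda(y(c))-v(c)|\ge\min(1,1/C).\qquad∎$$

## References

1. V. I. Arnold, S. M. Gusein-Zade and A. N. Varchenko, *Singularities of Differentiable Maps*, Vol. II, Birkhäuser, 1988.
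2. V. I. Arnold and V. A. Vassiliev, Newton's Principia read 300 years later, *Notices Amer. Math. Soc.* 36 (1989).
3. J. Ax, On Schanuel's conjectures, *Ann. of Math.* 93 (1971).
4. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
5. Yu. Burman, R. Fröberg and B. Shapiro, Algebraic relations between moments of plane polygons, arXiv:1908.07621.
6. P. Deligne, La conjecture de Weil. I, *Publ. Math. IHÉS* 43 (1974).
7. M. Fatemi, A. Amini and M. Vetterli, Sampling and reconstruction of shapes with algebraic boundaries, *IEEE Trans. Signal Process.* 64 (2016).
8. A. Grothendieck, On the de Rham cohomology of algebraic varieties, *Publ. Math. IHÉS* 29 (1966).
9. B. Gustafsson, C. He, P. Milanfar and M. Putinar, Reconstructing planar domains from their moments, *Inverse Problems* 16 (2000).
10. K. Kohn, B. Shapiro and B. Sturmfels, Moment varieties of measures on polytopes, arXiv:1807.10258.
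11. K. Lamotke, The topology of complex projective varieties after S. Lefschetz, *Topology* 20 (1981).
12. J. B. Lasserre and M. Putinar, Algebraic-exponential data recovery from moments, *Discrete Comput. Geom.* 54 (2015).
13. Y. Mao, Reconstruction of binary functions and shapes from incomplete frequency information, arXiv:1104.0446.
14. G. Ongie, S. Biswas and M. Jacob, Convex recovery of continuous domain piecewise constant images from non-uniform Fourier samples, arXiv:1703.01405.
15. G. Ongie and M. Jacob, Off-the-grid recovery of piecewise constant images from few Fourier samples, arXiv:1510.00384.
16. H. Pan, T. Blu and P. L. Dragotti, Sampling curves with finite rate of innovation, *IEEE Trans. Signal Process.* 62 (2014).
17. M. Putinar, Superresolution of principal semi-algebraic sets, arXiv:2008.05595.
18. V. A. Vassiliev, *Applied Picard–Lefschetz Theory*, Amer. Math. Soc., 2002.
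19. M. Vetterli, P. Marziliano and T. Blu, Sampling signals with finite rate of innovation, *IEEE Trans. Signal Process.* 50 (2002).
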